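\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url,cite}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\begin{document}
\title{Stable approximation of the DFT in $o(k\log k)$ operations for every known frequency support at prime power lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the frequency support of an $N$-length signal be a known set of size $k$. Its Discrete Fourier Transform (DFT) can be found in $O(k\log k)$ operations when $N$ is a power of $2$ and the support is spectral. We show that no structure is needed when $N$ is a prime power and a relative error $\varepsilon$ is allowed. Every support admits a fixed linear algorithm that reads $O(k)$ samples, amplifies arbitrary noise by at most an absolute constant, and uses
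\[
k\sqrt{\log k}\,\big(\log\log(k/\varepsilon)\big)^{O(1)}
\]
operations. This is $o(k\log k)$ even for $\varepsilon=2^{-2^{(\log k)^{1/40}}}$. The factor $\sqrt{\log k}$ comes from recent circuits for the dense DFT, and becomes $\log k$ with the radix-2 algorithm. Complex arithmetic has unit cost, and precomputation that depends on the support is not counted.
\end{abstract}

\section{Introduction}\label{section:intro}
Put $e(\theta)=e^{2\pi i\theta}$. Any signal $x$ on $\Z_N$ can be written as
\[
x(t)=\sum_{l\in\Z_N}c_l\,e(lt/N),
\]
where $c=\F_Nx/N$ is its normalized DFT. If $c$ is known to vanish outside a set $\JJ$ of $k$ frequencies, there are only $k$ unknowns, and one hopes for a cost governed by $k$ alone.

Reddy, Prabhu Tej, Siripuram and Osgood \cite{source} asked for the best such cost. They treated \emph{spectral} supports, for which some $k\times k$ submatrix of $\F_N$ with columns $\JJ$ is a multiple of a unitary matrix. For $N$ a power of $2$, their algorithm reads $k$ samples, takes $O(k\log k)$ operations, and does not amplify noise. Spectral sets are very special, which suggests the following question.

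\begin{problem}\label{prob}
Does every support of size $k$ admit an algorithm that reads $O(k)$ samples, amplifies noise by a bounded factor, and is about as fast as a dense DFT of length $k$?
\end{problem}

We answer this in the affirmative when $N$ is a prime power and a relative error $\varepsilon$ is allowed. With $\lambda=\log\log(k/\varepsilon)$, our algorithm consists of dense DFTs of total length $O(k\lambda^{18})$ and $O(k\lambda^{18})$ other operations (Theorem~\ref{thm:main}). Nothing in these bounds depends on $N$ or on the structure of $\JJ$. A dense DFT of length $M$ is now known to cost $O(M\sqrt{\log M})$ operations \cite{ye}. Hence \emph{every} support can be handled, to superpolynomial accuracy, in fewer operations than the bound of \cite{source} for spectral sets. The algorithm also tolerates energy outside $\JJ$.

The error $\varepsilon$ is essential to our method. For exact recovery with the same samples and noise bounds we obtain only $O(k\log^4k)$ operations (Theorem~\ref{thm:exact}). We do not settle whether $O(k\log k)$ is always possible in the exact problem.

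Section~\ref{section:motivation} reviews earlier work, and Section~\ref{section:pre} sets up the model and some basic tools. Section~\ref{section:main} states the theorems and the four lemmas behind them. All remaining proofs are in Section~\ref{section:proofs}.

\section{Motivations and connections to earlier work}\label{section:motivation}
The algorithm of \cite{source} was extended in \cite{structured} to approximately spectral supports, certain unions of spectral sets, and random subsets of spectral sets. Its numerical stability was taken up in \cite{stability}. These results need either structure or randomness in $\JJ$.

For an arbitrary support, $k$ consecutive samples give a Vandermonde system. Classical methods solve it in $O(k\log^2k)$ operations \cite{gg,tellegen}, but it can be exponentially ill conditioned. Spectral sparsification \cite{bss} gives $O(k)$ weighted samples with bounded condition number, but the resulting matrix has no evident fast inverse.

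In the sparse FFT literature, the closest problem is \emph{set query}. There are algorithms with $O(k\log N)$ samples and time \cite{hikp,gss}, and with $O(k)$ samples and $k\log^{O(1)}N$ time \cite{kapralov}, at polynomial dynamic range. They are randomized, and succeed with constant probability for each fixed input. Problem~\ref{prob} asks for one sample set that works for all signals and all noise.

In approximation theory, multiple rank-1 lattices recover arbitrary sparse trigonometric polynomials from $O(k\log k)$ samples, using FFTs of that total length \cite{kammerer}. Subsampled lattices \cite{bkpu,bgks} give stable recovery from few samples, but their FFT runs on a lattice whose size can be of order $k^2$.

The dense problem has also changed. OpenAI \cite{openai} broke the $M\log M$ barrier for exact DFTs. The optimal order $M\sqrt{\log M}$ was then established by Alman (upper bound) and OpenAI (lower bound); see \cite[Section~14.3]{ye}. We use only the upper bound: \emph{the DFT of length $M\ge2$ has an exact linear circuit over $\mathbb C$ of size $O(M\sqrt{\log M})$} \cite[Theorem~14.2]{ye}.

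Several of our ingredients are borrowed. Random dilations, windows and peeling are standard in sparse FFTs \cite{hikp,kapralov}. Sparsified ridge regression for signals with a spectral prior appears in \cite{avron}. Lemma~\ref{lem:eval} combines the nonuniform FFT \cite{dr} with piecewise polynomial evaluation, in the spirit of \cite{moroz}. The main new point is how to separate accuracy from stability. A direct method supplies all the accuracy, and only $(\log\log(k/\varepsilon))^{O(1)}$ iterations are spent on removing its noise.

\section{Preliminary observations}\label{section:pre}
Throughout, $N$ is a prime power, $|\JJ|=k\ge2$, and logarithms are to base $2$. The letter $C$ and the $O$-notation hide absolute constants. We write $|\theta|$ for the distance from $\theta$ to $\Z$, and $\|\cdot\|$ for the Euclidean or operator norm.

An \emph{algorithm} is a list of locations $t_1,\dots,t_m\in\Z_N$ together with a fixed sequence of additions and multiplications by precomputed complex constants. A location may be listed several times, and is then counted each time. The input is $y_i=x(t_i)+\xi_i$, where the noise $\xi$ is arbitrary. We put
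\[
\nu^2=\frac1k\sum_{i=1}^m|\xi_i|^2 .
\]
For a spectral support, the algorithm of \cite{source} has error exactly $\nu$. Stability always refers to this input noise, not to rounding inside the circuit.

\begin{defn}
An \emph{envelope} for $\JJ$ is a function $\mu:\Z_N\to[0,1]$ with $\mu=1$ on $\JJ$ and $\sum_{l\notin\JJ}\mu_l\le k$. For signals with $c_l=0$ whenever $\mu_l=0$, put
\[
\tau^2=\sum_{l\notin\JJ}|c_l|^2/\mu_l\qquad(0/0=0).
\]
\end{defn}
The problem of \cite{source} is the case $\mu=1_\JJ$, where $\tau=0$. We write $\mu(B)=\sum_{l\in B}\mu_l$, so $\mu(\Z_N)\le2k$. Estimates $c'_j$ on a set $B$ have \emph{error $E$} if $\sum_{j\in B}|c'_j-c_j|^2\le E^2$.

A \emph{run} with step $a$ and length $n$ is the list $0,a,\dots,(n-1)a$. On it, frequency $l$ appears at the \emph{node} $\theta_l=al/N$. A \emph{filter} $g(\theta)=\sum_{u<n}g_ue(u\theta)$ acts on the run by
\[
\sum_{u<n}g_u\,x(au)=\sum_lc_l\,g(\theta_l).
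\]
A \emph{Vandermonde product} of length $n$ is a multiplication by the matrix $(e(u\theta_j))_{j,\,u<n}$ or by its transpose. With $s$ nodes it can be done exactly in $O((n+s)\log^2(2n))$ operations \cite{gg,tellegen}.

The assumption on $N$ is used only in the following standard fact.

\begin{lemma}\label{lem:hash}
Let $a$ be a uniformly random unit of $\Z_N$, and let $j\ne l$. Then $\Pr(|\theta_j-\theta_l|\le r)\le4r$. Consequently $\mathbb E f(|\theta_j-\theta_l|)\le4\int_0^{1/2}f$ for every nonincreasing $f\ge0$.
\end{lemma}
\begin{IEEEproof}
The difference is uniform on the reduced fractions modulo $1$ with some prime power denominator $q>1$. There are at least $q/2$ of these, and at most $2rq$ lie within $r$ of $0$. For the second claim, integrate over the level sets of $f$.
\end{IEEEproof}

We use two classical inequalities. The \emph{large sieve} \cite{mv} says that for $\Delta$-separated nodes, the Gram matrix of the vectors $(e(u\theta_j))_{u<n}$ has its eigenvalues in $[n-1/\Delta,\,n+1/\Delta]$. In particular,
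\begin{equation}\label{eq:sieve}
\sum_j\Big|\sum_{u<n}b_ue(\pm u\theta_j)\Big|^2\le(n+1/\Delta)\|b\|^2.
\end{equation}
The \emph{Schur test} is a consequence of Cauchy--Schwarz. If $\sum_l\omega_l|A_{jl}|\le\alpha$ for all $j$ and $\sum_j|A_{jl}|\le\beta$ for all $l$, then
\begin{equation}\label{eq:schur}
\sum_j\Big|\sum_lA_{jl}d_l\Big|^2\le\alpha\beta\sum_l|d_l|^2/\omega_l .
\end{equation}

Finally, let $D_n(\theta)=n^{-1}\sum_{u<n}e(u\theta)$, so that $|D_n(\theta)|\le\min\{1,1/(2n|\theta|)\}$. For an integer $p\ge2$ we use the window
\[
\phi=\phi_{n,p}=D_n\cdot D_{\lceil n/p\rceil}^{\,p}.
\]
It has length at most $2n$, its coefficients lie in $[0,1/n]$, and $\phi(0)=1$. Moreover $|\phi|\le|D_n|$ and
\[
|\phi(\theta)|\le\psi(\theta):=\min\{1,(p/(2n|\theta|))^p\}.
\]
Note that $\psi(\theta)\le2^{-p}$ for $|\theta|\ge p/n$. Direct integration gives
\begin{equation}\label{eq:int}
\begin{gathered}
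\int_0^{1/2}|D_n|^2\le\int_0^{1/2}\min\Big\{1,\frac1{2n\theta}\Big\}^2d\theta\le\frac1n,\\
\int_0^{1/2}\psi\le\frac pn,\qquad
\int_0^{1/2}\min\{2^{-p},\psi\}\le\frac{2^{1-p}p}{n}.
\end{gathered}
\end{equation}
If the nodes $\theta_j$ are $(p/n)$-separated, then for every $\theta$,
\begin{equation}\label{eq:col}
\sum_j\psi(\theta-\theta_j)\le2\Big(1+\sum_{i\ge1}(2i)^{-2}\Big)\le3 .
\end{equation}

\section{Main result}\label{section:main}
\begin{theorem}\label{thm:main}
Let $N$ be a prime power, let $\JJ\subseteq\Z_N$ have size $k\ge2$, and let $\mu$ be an envelope for $\JJ$. Let $0<\varepsilon\le1/8$ and $\lambda=\log\log(k/\varepsilon)$. There is an algorithm that reads at most $Ck$ samples and whose output $\hat c$ satisfies
\begin{equation}\label{eq:main}
\|\hat c-c_\JJ\|\le\varepsilon\|c_\JJ\|+C(\tau+\nu)
\end{equation}
for all signals and all noise. It consists of DFTs whose lengths are powers of $2$ with sum $O(k\lambda^{18})$, and of $O(k\lambda^{18})$ other operations. It therefore takes
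\[
O\big(k\sqrt{\log k}\;\lambda^{19}\big)
\]
operations with the circuits of \cite{ye}, and $O(k\log k\cdot\lambda^{19})$ operations with the radix-2 FFT.
\end{theorem}

For $\varepsilon=k^{-A}$ with $A$ fixed, the first bound is $k(\log k)^{1/2+o(1)}$. It stays $o(k\log k)$ as long as $\log\log(1/\varepsilon)\le(\log k)^{1/40}$. We have not tried to optimize the power of $\lambda$.

No algorithm can use fewer than $k$ samples. Also, when $\JJ$ is a subgroup, the task is a dense DFT of length $k$. So, up to powers of $\lambda$, the worst support costs no more than this basic case computed exactly. We do not prove an unconditional lower bound on the time for the approximate problem.

The same proof has two by-products.

\begin{theorem}\label{thm:exact}
For $N$, $\JJ$ and $\mu$ as in Theorem~\ref{thm:main}, there is an algorithm with $O(k)$ samples and $O(k\log^4k)$ operations that satisfies \eqref{eq:main} with $\varepsilon=0$.
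\end{theorem}

\begin{corollary}\label{cor}
Let $\sigma\in\ell^2(\Z^d)$ be positive, with nonincreasing rearrangement $\sigma_1\ge\sigma_2\ge\cdots$. Put $\delta^2=k^{-1}\sum_{i>k}\sigma_i^2$ and $\|f\|_\sigma^2=\sum_l|\hat f(l)|^2/\sigma(l)^2$. From the values of $f$ at $O(k)$ fixed points of the torus $\mathbb T^d$, one can compute the coefficients of a trigonometric polynomial $Af$ with $\|f-Af\|_{L^2}\le C\delta\|f\|_\sigma$. The cost is that of Theorem~\ref{thm:main} with $\varepsilon=\min\{1/8,\delta/\sigma_1\}$, independently of $d$.
\end{corollary}
This error bound is due to Dolbeault, Krieg and Ullrich \cite{dku}; the corollary adds the operation count.

The proof of Theorem~\ref{thm:main} rests on four lemmas. The first explains why accuracy is so cheap.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $q\ge2$ be an integer. A Vandermonde product of length $n$ with $s$ nodes can be approximated within $\sqrt{ns}\,2^{-q}$ in operator norm, using at most one DFT of length $O(n)$ and $O((n+s)\log^2q)$ other operations.
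\end{lemma}

In the other three lemmas, Vandermonde products are treated as exact. The sets and algorithms depend only on $N,\JJ,\mu$ and the stated parameters, and $p_0$ is a large absolute constant.

\begin{lemma}[Peeling]\label{lem:peel}
For each integer $T\ge1$ there are a set $U\subseteq\JJ$ with $|U|\le k/8^T$ and an algorithm that gives estimates on $\JJ\setminus U$ with error
\[
(C2^T\log k)^{2T}(\tau+\nu).
\]
It reads at most $T$ runs of total length $O(k)$. It uses at most $2T$ Vandermonde products of length $O(k)$ with at most $k$ nodes, DFTs of total length $O(k)$, and $O(kT)$ other operations.
\end{lemma}

Peeling is exact on clean signals but amplifies noise. The next lemma removes the amplification, once the signal has been replaced by a residual that is at most $G$ times the noise level.

\begin{lemma}[Denoising]\label{lem:denoise}
Let $G\ge1$, and let $p\ge\max\{p_0,2\log G,\log\log k\}$ be an integer. There are a set $U\subseteq\JJ$ with $|U|\le k/p^6$ and an algorithm with the following property. Whenever $\|c_\JJ\|\le GS$ and $\tau,\nu\le S$, it gives estimates on $\JJ\setminus U$ with error $CS$.

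It reads $O(k)$ samples from one run of length $2kp^8$. It uses one Vandermonde product of that length with at most $k$ nodes, DFTs of total length $O(kp^9)$, and $O(kp^9)$ other operations.
\end{lemma}

Both lemmas leave a small set of frequencies untreated. The last lemma shrinks such a set exponentially, and loses only a constant factor in the error.

\begin{lemma}[Averaging]\label{lem:avg}
Let $p\ge p_0$ be an integer and let $U\subseteq\JJ$ satisfy $|U|\le k/p^6$. There are a set $U'\subseteq U$ with $|U'|\le e^{-p/8}|U|$ and an algorithm with the following property. Given estimates on $\JJ\setminus U$ with error $E$, it extends them to $\JJ\setminus U'$ with error
\[
C\big(E+\tau+\nu+2^{-p/4}\|c_\JJ\|\big).
\]
It reads at most $p$ runs of length $O(k/p)$. It uses one Vandermonde product per run, with at most $|U|$ nodes, and $O(k)$ other operations.
\end{lemma}

\section{Proofs}\label{section:proofs}
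Products with Toeplitz and Hankel matrices of order $n$ are done with $O(1)$ DFTs whose lengths are powers of $2$ of size $O(n)$.

\subsection{Proof of Lemma~\ref{lem:eval}}
If $q\ge n$, use the exact algorithm. Otherwise we must evaluate $f(\theta)=\sum_{u<n}b_ue(u\theta)$ at $s$ nodes in $[0,1)$. Let $M\in[40n,80n)$ be a power of $2$. One DFT gives $f$ on the grid $\Z/M$.

Cover $[0,1)$ by intervals $[iq/M,(i+1)q/M)$. On each, replace $f$ by the algebraic polynomial in $\theta$ that interpolates it at the $q$ grid points of the interval. Since $|f^{(q)}|\le(2\pi n)^q\|b\|_1$, the error on the interval is at most
\[
\frac{(2\pi n)^q}{q!}\Big(\frac qM\Big)^q\|b\|_1\le\Big(\frac{2\pi en}{M}\Big)^q\|b\|_1\le2^{-q}\sqrt n\,\|b\|.
\]
Each interpolation, and each evaluation at a batch of at most $q$ nodes in one interval, costs $O(q\log^2q)$ \cite{gg}. There are $O((n+s)/q)$ such steps. The transposition principle \cite{tellegen} gives the same bound for the transposed product. \hfill\IEEEQED

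\subsection{Proof of Lemma~\ref{lem:peel}}
We run rounds $t=0,\dots,T-1$. At the start of round $t$ there is an untreated set $U$ with $|U|\le k/8^t$, and estimates $c'$ on $\JJ\setminus U$ with error $E$. Initially $U=\JJ$ and $E=0$. We stop if $U$ is empty. Put
\[
n=\lceil320k/2^t\rceil,\quad\Lambda=1+\ln n,\quad\chi(\theta)=\min\{1,1/(n|\theta|)\}.
\]

\emph{Choice of the step.} Call $j\in U$ \emph{crowded} if another index of $U$ has its node within $2/n$ of $\theta_j$. Call it \emph{loaded} if
\[
\sum_{l\ne j}\mu_l\,\chi(\theta_l-\theta_j)>320\Lambda k/n .
\]
We have $|U|\le n/320$ and $\int_0^{1/2}\chi\le\Lambda/n$. By Lemma~\ref{lem:hash} and Markov's inequality, each event has probability at most $1/40$. So we can fix a step for which the numbers $b$ of crowded and $b'$ of loaded indices satisfy $4b+b'\le|U|/8$.

\emph{Isolating single nodes.} Let $v(\theta)=n^{-1/2}(e(u\theta))_{u<n}$ and $v_l=v(\theta_l)$. By the large sieve, the Gram matrix of the vectors $v_j$ with $j\in U$ uncrowded has its eigenvalues in $[1/2,3/2]$. These vectors therefore have a biorthogonal system $f_j$ with $\|f_j\|\le\sqrt2$.

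Let $Q$ be the orthogonal projection onto the span of the crowded vectors. Summing over uncrowded $j$ gives $\sum_j\|Qv_j\|^2\le3b/2$. Thus $\|Qv_j\|^2\le1/2$ for all but at most $3b$ of them. Let $V$ be the set of uncrowded, unloaded indices with this property. Then $|U\setminus V|\le|U|/8$.

For $j\in V$ put $f'_j=(I-Q)v_j/\|(I-Q)v_j\|^2$, so that $\|f'_j\|\le\sqrt2$. Define
\[
g_j=\langle v(\theta),f_j\rangle\,\langle v(\theta),f'_j\rangle\,D_n(\theta-\theta_j).
\]
This is a polynomial in $X=e(\theta)$ of degree less than $3n$. It equals $1$ at $z_j=e(\theta_j)$ and $0$ at $z_l$ for every other $l\in U$. Also $|g_j|\le2\chi(\theta-\theta_j)$.

\emph{One polynomial for all nodes.} To apply such filters quickly, set
\[
P(X)=n\sum_{j\in V}(X-z_j)\,g_j(X)^2,\quad
R_j(X)=\frac{P(X)}{n(X-z_j)} .
\]
Then $\deg P<6n$, $P(z_l)=0$ for all $l\in U$, and $P'(z_j)=n$ for $j\in V$. Hence $R_j$ is a polynomial that equals $1$ at $z_j$ and $0$ at the other nodes of $U$.

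The nodes of $V$ are $(2/n)$-separated, so $\sum_{j\in V}\chi(\theta-\theta_j)\le3\Lambda$. Since $n|\theta|\chi(\theta)^2\le\chi(\theta)$, we get $|P|\le C\Lambda$ on the unit circle. It follows that
\[
|R_j|\le C\Lambda\,\chi(\theta-\theta_j),
\]
where Bernstein's inequality for $P$ is used when $|\theta-\theta_j|\le1/n$.

\emph{The estimates.} Read a run of length $6n$. Subtract the contribution of the estimates on $\JJ\setminus U$ with one Vandermonde product, and call the result $y$. For $j\in V$, let $c'_j$ be the output of the filter $R_j$ on $y$. In terms of the coefficients of $P$,
\begin{equation}\label{eq:hankel}
c'_j=\frac1n\sum_{i\ge0}z_j^i\sum_{u\ge0}P_{u+i+1}\,y_u .
\end{equation}
So all these outputs cost one Hankel product and one Vandermonde product.

Put $d_l=c_l-c'_l$ on $\JJ\setminus U$ and $d_l=c_l$ outside $\JJ$. Then $c'_j-c_j$ is $\sum_{l\notin U}R_j(z_l)d_l$ plus the filtered noise. As the indices in $V$ are unloaded, \eqref{eq:schur} bounds the squared norm of the first part by $C\Lambda^4(k/n)(E^2+\tau^2)$. The Hankel matrix in \eqref{eq:hankel} has norm at most $\sup_{|X|=1}|P|$. So \eqref{eq:sieve} bounds the squared norm of the second part by $C\Lambda^2(k/n)\nu^2$.

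Now $k/n\le2^t$ and $\Lambda=O(\log k)$. The round therefore multiplies $E+\tau+\nu$ by at most $C2^{t/2}\log^2k$, and replaces $U$ by $U\setminus V$. A round takes place only if $8^t\le k$, so the run lengths sum to $O(k)$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:denoise}}
Put $n=kp^8$ and $M=2n$. Let $\omega_l=G^2$ on $\JJ$ and $\omega_l=\mu_l$ elsewhere, so that $\sum_l|c_l|^2/\omega_l\le2S^2$.

\emph{Choice of the step.} Call $j\in\JJ$ \emph{clear} if no other index of $\JJ$ has its node within $p/n$ of $\theta_j$, and
\[
\sum_{l\ne j}\omega_l\,\psi(\theta_l-\theta_j)\le1 .
\]
The first condition fails with probability at most $4kp/n$. When it holds, we may replace $\psi$ by $\min\{2^{-p},\psi\}$ in the terms with $l\in\JJ$. By \eqref{eq:int} and $G^2\le2^p$, the modified sum has expectation at most $12kp/n$. So $j$ fails to be clear with probability at most $16p^{-7}\le p^{-6}$. Fix a step $a$ for which the set $U$ of such indices has size at most $k/p^6$.

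Let $v_l=M^{-1/2}(e(u\theta_l))_{u<M}$, and let $r=\sum_lc_lv_l$ be the normalized noiseless run. It suffices to compute a vector $z$ with
\begin{equation}\label{eq:goal}
\|r-z\|\le20S .
\end{equation}
Indeed, for clear $j$ apply the filter $\phi_{n,p}(\theta-\theta_j)$ to $\sqrt M z$. This takes one Vandermonde product. On $\sqrt Mr$ the outputs differ from the $c_j$ by at most $\sqrt6\,S$ in norm, by \eqref{eq:schur} and \eqref{eq:col}. Passing from $r$ to $z$ changes them by at most $\sqrt6\,\|r-z\|$, by \eqref{eq:sieve}.

\emph{Regularized projections.} The matrix
\[
K=\sum_l\omega_l\big(v_lv_l^*+\bar v_l\bar v_l^*\big)
\]
is real, Toeplitz and positive semidefinite, and $\tr K\le4G^2k$. Since $K\succeq\sum_l\omega_lv_lv_l^*$, we can write $r=K^{1/2}\alpha$ with $\|\alpha\|\le2S$. For $h>0$ put
\[
\Pi_h=K(K+hI)^{-1}=I-h(K+hI)^{-1}.
\]
By the Gohberg--Semencul formula \cite{gs}, the inverse of a positive definite Toeplitz matrix is a difference of two products of two triangular Toeplitz matrices. So applying $\Pi_h$ takes $O(1)$ DFTs of length $O(M)$.

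Clearly $\tr\Pi_h\le4G^2k/h$. The terms of $K$ from $\JJ$ have total rank at most $2k$, and the other terms have total trace at most $2k$. Weyl's inequalities thus give $\tr\Pi_1\le4k$. On the range of $K$ define
\[
\|v\|_{(h)}^2=\|\Pi_h^{-1/2}v\|^2=\|v\|^2+h\|K^{-1/2}v\|^2 .
\]
This norm dominates $\|v\|$ and increases with $h$.

\emph{Subsampling.} We use the following result of Cohen, Nelson and Woodruff \cite[Section~4]{cnw}, which extends \cite{bss}. If a real matrix $A$ has $\|A\|\le1$ and $\|A\|_F^2\le s$ with $s\ge1$, and $0<\rho<1$, then some diagonal $W\ge0$ with $O(s/\rho^2)$ nonzero entries satisfies $\|A^TWA-A^TA\|\le\rho$.

Apply it, with accuracy $\rho/2$, to $A=2^{-1/2}[\,\Pi_h^{1/2},\ M^{-1/2}\mathbf 1\,]$. For $\rho\le1/2$ we obtain $W$ with $O((1+\tr\Pi_h)/\rho^2)$ nonzero entries and
\begin{equation}\label{eq:W}
\|\Pi_h^{1/2}(W-I)\Pi_h^{1/2}\|\le\rho,\qquad\tr W\le2M .
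\end{equation}
Given a number $m\ge k/h$, list the location $au$ exactly $\lceil mW_{uu}/M\rceil$ times. The length of this list is at most $2m$ plus the number of nonzero entries of $W$. Averaging the copies and dividing by $\sqrt M$ gives $r+\eta$ on the support of $W$, where
\[
\|W^{1/2}\eta\|^2\le k\nu^2/m\le hS^2 .
\]

\emph{One iteration.} For $z$ in the range of $K$, put
\[
z^+=\Pi_h\big(z+W(r+\eta-z)\big).
\]
This is again in the range of $K$, and
\[
r-z^+=(I-\Pi_h)r-\Pi_h(W-I)(r-z)-\Pi_hW\eta .
\]
Multiply by $\Pi_h^{-1/2}$. The first term then has norm at most $\|h(K+hI)^{-1/2}\alpha\|\le2\sqrt h\,S$. For the last term, \eqref{eq:W} gives $\|\Pi_h^{1/2}W^{1/2}\|^2\le1+\rho$. Hence
\begin{equation}\label{eq:rec}
\|r-z^+\|_{(h)}\le\rho\,\|r-z\|_{(h)}+4\sqrt h\,S .
\end{equation}

\emph{The schedule.} Many nodes may lie close together, so $\|r\|$ may exceed $GS$ by a power of $k$. A fixed $\rho$ would then require about $\log k$ iterations. We avoid this by starting with large $h$, where $\tr\Pi_h$ is small and a small $\rho$ is affordable.

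Start with $z=0$. Let $H$ run, in decreasing order, through the numbers $2^{2^i}\le k$ with $i\ge0$. At level $H$ do two iterations with
\[
h=G^2H,\qquad\rho=\tfrac12H^{-1/4},\qquad m=k/\sqrt H .
\]
Since $\tr\Pi_h\le4k/H$, this level reads $O(k/\sqrt H)$ samples. All levels together read $O(k)$.

We claim that $\|r-z\|_{(h)}\le8GHS$ on entering level $H$. At the first level $k<H^2$, so
\[
\|r\|_{(h)}\le\|(K+hI)^{1/2}\alpha\|\le2GS\sqrt{4k+H}\le8GHS .
\]
If the claim holds at level $H$, two uses of \eqref{eq:rec} leave an error of at most
\[
8\rho^2GHS+4(1+\rho)G\sqrt H\,S\le8G\sqrt H\,S .
\]
The next level is $\sqrt H$ and has a smaller $h$, so the claim follows. After level $H=2$ the error is at most $12GS$.

Finally, do $p$ iterations with $h=1$, $\rho=1/2$ and $m=k$. They all use the same $O(k)$ samples, because $\tr\Pi_1\le4k$. By \eqref{eq:rec}, the error becomes at most $12\cdot2^{-p}GS+8S\le20S$, which is \eqref{eq:goal}. There were $O(p)$ iterations in all, each on vectors of length $2kp^8$. \hfill\IEEEQED

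\subsection{Proof of Lemma~\ref{lem:avg}}
We may assume that $U$ is nonempty, so $k\ge p^6$. Put $n=\lceil k/p\rceil$, and choose $p$ runs of length $2n$ with independent random unit steps. For the $r$th run and $j\in U$, let
\[
g_{rj}(l)=\phi_{n,p}(\theta_l-\theta_j),\quad B_{rj}=\{l\ne j:|\theta_l-\theta_j|\le p/n\}.
\]
We process the runs in order and \emph{accept} some of the pairs $(r,j)$. Let $O_r$ be the union of the sets $B_{r'j'}$ over accepted pairs with $r'<r$. The pair $(r,j)$ is accepted if
\begin{enumerate}
\item[(a)] no other index of $U$ has its node within $2p/n$ of $\theta_j$;
\item[(b)] $\mu(B_{rj})\le128p^2$ and $\sum_{l\ne j}\mu_l|g_{rj}(l)|^2\le128p$;
\item[(c)] $\sum_{l\ne j,\ l\notin B_{rj}}\mu_l|g_{rj}(l)|\le2^{-p/2}$;
\item[(d)] $\mu(B_{rj}\cap O_r)\le1$.
\end{enumerate}
Condition on the earlier runs. By (b), $\mu(O_r)\le128p^3|U|$. We apply Lemma~\ref{lem:hash} to the monotone majorants in \eqref{eq:int}, and use Markov's inequality and $1/n\le p/k$. The four conditions fail with probabilities at most
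\[
8p^{-4},\qquad1/8,\qquad16p^22^{-p/2},\qquad512/p,
\]
respectively. For $p\ge p_0$ these add up to at most $1/4$.

Let $U'$ consist of the indices accepted in fewer than $p/2$ runs. By the Azuma--Hoeffding inequality, each $j\in U$ lies in $U'$ with probability at most $e^{-p/8}$. Fix steps for which $|U'|\le e^{-p/8}|U|$.

For an accepted pair, apply the filter $\phi_{n,p}(\theta-\theta_j)$ to the run and subtract $\sum_{l\in B_{rj}\cap\JJ}g_{rj}(l)c'_l$. These estimates are available, since $B_{rj}\cap U=\emptyset$ by (a). For $j\in U\setminus U'$, estimate $c_j$ by the average of the results over its $n_j\ge p/2$ accepted runs. By (b), the subtractions cost $O(p^3|U|)=O(k)$ operations.

Put $d_l=c_l-c'_l$ on $\JJ\setminus U$ and $d_l=c_l$ outside $\JJ$, so that $\sum_l|d_l|^2/\mu_l\le E^2+\tau^2$. By (a), the accepted nodes of one run are more than $2p/n$ apart, and their sets $B_{rj}$ are disjoint. We split the error into four parts.

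\emph{Indices in $B_{rj}\setminus O_r$.} These sets are pairwise disjoint over \emph{all} accepted pairs. Let $B_j$ be their union for a fixed $j$. By (b) and Cauchy--Schwarz, they contribute to the estimate of $c_j$ a term whose squared modulus is at most
\[
\frac{128p\,n_j}{n_j^2}\sum_{l\in B_j}\frac{|d_l|^2}{\mu_l}\le256\sum_{l\in B_j}\frac{|d_l|^2}{\mu_l}.
\]
The sum over $j$ is at most $256(E^2+\tau^2)$.

For the other three parts we bound the square of the average by $2/p$ times the sum of the squares, and treat one run at a time.

\emph{Indices in $B_{rj}\cap O_r$.} By (d), Cauchy--Schwarz and disjointness, one run contributes at most $E^2+\tau^2$.

\emph{Indices $l\ne j$ outside $B_{rj}$.} By (c), \eqref{eq:schur} and \eqref{eq:col}, one run contributes at most $3\cdot2^{-p/2}(\|c_\JJ\|^2+\tau^2)$.

\emph{Noise.} By \eqref{eq:sieve}, a run with noise $\xi^{(r)}$ contributes at most $3\|\xi^{(r)}\|^2/n$. After weighting and summing over runs, this is at most $6k\nu^2/(pn)\le6\nu^2$.

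Adding the four parts proves the lemma. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}
Let $w=\lceil C_0\log(k/\varepsilon)\rceil$ for a large absolute constant $C_0$, and let $L=\lceil\log w\rceil$. Then $L=\Theta(\lambda)$ and $L\ge\log\log k$. Put
\[
S=\tau+\nu+2^{-w/4}\|c_\JJ\| .
\]
Since $ke^{-w/8}<1$, Lemma~\ref{lem:avg} with $p=w$ leaves no frequency untreated. We first describe the algorithm with exact Vandermonde products.

\emph{Step 1: an accurate but noisy estimate.} Apply Lemma~\ref{lem:peel} with $T=2L$. At most $k/w^6$ frequencies remain, and we estimate them by Lemma~\ref{lem:avg} with $p=w$. This gives $c'$ on all of $\JJ$ with
\[
\|c'-c_\JJ\|\le GS,\qquad G=2^{C_1L^2},
\]
where $C_1$ is a positive integer independent of $C_0$.

\emph{Step 2: removing the noise from most frequencies.} Put $p=4C_1L^2$ and consider the residual
\[
x'(t)=x(t)-\sum_{j\in\JJ}c'_j\,e(jt/N).
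\]
Its coefficients on $\JJ$ have norm at most $GS$, and it has the same $\tau$ as $x$. Its noisy samples on any one run are obtained from those of $x$ by one Vandermonde product with $k$ nodes. All our bounds are deterministic, so the dependence of $x'$ on the noise is harmless.

Apply Lemma~\ref{lem:denoise} to $x'$. It gives estimates with error $CS$ outside a set of size at most $k/p^6$. Then apply Lemma~\ref{lem:avg} to $x'$ with the same $p$. Since $2^{-p/4}G=1$, the error is still $CS$. The remaining set $U$ has size at most $ke^{-p/8}\le k/w^6$. Adding $c'$ back gives estimates of $c$ on $\JJ\setminus U$ with error $CS$.

\emph{Step 3: the last frequencies.} Apply Lemma~\ref{lem:avg} with $p=w$ to $x$ and $U$. We obtain estimates on all of $\JJ$ with error $CS$. Each of the three steps reads $O(k)$ samples.

\emph{Approximating the products.} Now replace every Vandermonde product by its approximation from Lemma~\ref{lem:eval}, with $q=w^3$. The exact algorithm is a product of $O(L^2)\le w$ matrices acting on the vector of all stored values. Here parallel operations on different runs count as one matrix, and so does each application of $\Pi_h$. Every factor has norm $(kw)^{O(1)}\le2^w$ and is changed by at most $2^{w-w^3}$. So the product changes by at most $2^{-3w}$.

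We have $\sum_l|c_l|\le\sqrt k(\|c_\JJ\|+\tau)$, so the input satisfies $\|y\|\le Ck(\|c_\JJ\|+\tau+\nu)$. The additional error is therefore at most $S$. For large $C_0$ this proves \eqref{eq:main}.

\emph{Operation count.} Note that $\log^2q=O(L^2)$.
\begin{itemize}
\item Peeling uses $O(L)$ products of length $O(k)$ with at most $k$ nodes.
\item Each use of Lemma~\ref{lem:avg} involves products with total length $O(k)$ and $O(k)$ nodes in all.
\item Forming the residual takes $p=O(L^2)$ products of length $O(k)$ and one of length $2kp^8$, each with $k$ nodes.
\item Lemma~\ref{lem:denoise} adds one product of length $2kp^8$, DFTs of total length $O(kp^9)$, and $O(kp^9)$ other operations.
\end{itemize}
Thus the total length of the DFTs and the number of other operations are both $O(kL^{18})$. Every DFT length $M$ satisfies $\log M=O(L\log k)$, which gives the two stated bounds. \hfill\IEEEQED

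\subsection{Proof of Theorem~\ref{thm:exact}}
Apply Lemma~\ref{lem:peel} with $T=\lfloor\log_8k\rfloor+1$ and exact Vandermonde products. No frequency remains. In $O(k\log^3k)$ operations we obtain $c'$ with error $G_0(\tau+\nu)$, where $8\le G_0=2^{O(\log^2k)}$.

Apply Theorem~\ref{thm:main} to the residual $x'$ with $\varepsilon=1/G_0$, and add $c'$ to its output. The error is at most $\varepsilon G_0(\tau+\nu)+C(\tau+\nu)$, as required.

It remains to form the samples of $x'$. They lie on $O(w)=O(\log^2k)$ runs. One run has length $k(\log\log(4k))^{O(1)}$, and the others have length $O(k)$. Exact Vandermonde products on all of them cost $O(k\log^4k)$ operations. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor}}
Let $\JJ$ consist of $2k$ frequencies with the largest values of $\sigma$. Outside $\JJ$ put $\mu_l=\sigma(l)^2/\delta^2$. These numbers are at most $1$, and their sum is at most $k$.

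Choose a finite set $\Omega\supseteq\JJ$ with $\sum_{l\notin\Omega}\sigma(l)^2\le\delta^2$. The part of $f$ with frequencies outside $\Omega$ is bounded pointwise by $\delta\|f\|_\sigma$, and we treat it as noise. Choose a prime $N$ and $z\in\Z^d$ such that $l\mapsto l\cdot z\bmod N$ is injective on $\Omega$. Apply Theorem~\ref{thm:main} to the values of $f$ at the points $tz/N$, with the envelope set to $0$ outside the image of $\Omega$.

Each of $\tau$, $\nu$ and $\varepsilon\|c_\JJ\|$ is at most $C\delta\|f\|_\sigma$. The same bound holds for the $L^2$ norm of the part of $f$ outside $\JJ$. \hfill\IEEEQED

\end{document}
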